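# An elementary proof of low dimensional approximation on smooth manifolds by deep ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Labate and Shi states that Hölder functions on a compact $d$-dimensional submanifold of $\mathbb R^D$ can be approximated uniformly by ReLU networks whose hidden width, depth, weights and error obey explicit bounds free of $D$. We give a short deterministic proof, with all of the original constants. The first layer of our network measures the input along the chords of a coarse net. The remaining layers compute a telescoping partition of unity exactly. The proof needs no random projection, extension theorem, approximate multiplication or bit extraction, and it also yields a faster rate.

*Keywords:* ReLU networks, Hölder functions, reach, partition of unity

*MSC:* 41A25, 41A46, 68T07

## 1. Introduction

The cost of approximating a Hölder function of $D$ variables grows exponentially with $D$. When the inputs lie on a manifold $\mathcal M\subset\mathbb R^D$ of dimension $d\ll D$, neural networks (NNs) attain rates governed by $d$ instead [2, 3, 4, 5], although the constants in these estimates still involve $D$. The main theorem of Labate and Shi [1, Theorem 1] removes this dependence. For a function $f_0$ with Hölder exponent $\beta\in(0,1]$, it provides a ReLU network of hidden width $O(N)$ and depth $O(L)$, with controlled weights, whose output $F$ satisfies

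$$\max_{x\in\mathcal M}|F(x)-f_0(x)|\le C\big(N^2L^2\log_3(N+2)\big)^{-\beta/d_e}.\tag{1}$$

Here $d_e$ is an effective dimension determined by the dimension, volume and reach of $\mathcal M$, and no constant depends on $D$.

The argument in [1] maps $\mathcal M$ into $[0,1]^{d_e}$ by a random matrix, extends the function to the whole cube, and approximates the extension. The first step relies on the chaining argument of Eftekhari and Wakin [6]. The last step must attain (1) on the cube, where this rate is optimal [7, 8].

Two observations let us avoid all three steps. First, the width allowed by the theorem is exponential in $d_e$. The first layer can therefore devote one coordinate to every chord of a coarse net of $\mathcal M$, and this already gives a bi-Lipschitz embedding. Second, the rate (1) is far from optimal on $\mathcal M$ itself. It is reached by sampling $f_0$ at $O(NL)$ points $x_i\in\mathcal M$, so each sample can have its own neurons. With $\varrho$ the ReLU and $b_i$ a bump around $x_i$, our approximant is

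$$F=\sum_i f_0(x_i)\,(r_{i-1}-r_i),\qquad r_i=\varrho(1-b_1-\cdots-b_i).$$

Beyond basic facts on geodesics and volume, we use only Brouwer's fixed point theorem and Federer's characterization of the reach.

Sec. 2 fixes the notation. Sec. 3 discusses earlier work and states the theorems, and Sec. 4 proves them.

## 2. Notation and Definitions

We write $a\vee b=\max\{a,b\}$ and $\varrho(t)=t\vee0$. The Euclidean norm is $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $\log$ is the natural logarithm.

Throughout, $\mathcal M\subset\mathbb R^D$ is a compact smooth submanifold of dimension $d\ge1$ without boundary (see Remark 1). Its volume is $V$ and its geodesic diameter is $\Delta$. We take $\mathcal M$ connected, since otherwise $\Delta=\infty$ and there is nothing to prove. Its *reach* $\tau$ is the largest number such that every point at distance less than $\tau$ from $\mathcal M$ has exactly one closest point in $\mathcal M$. The number $1/\tau$ is also called the condition number. We denote the tangent space at $x$ by $T_x\subset\mathbb R^D$ and the exponential map by $\exp_x:T_x\to\mathcal M$. An *$\eta$-net* is a subset of $\mathcal M$ that comes within Euclidean distance $\eta$ of every point of $\mathcal M$.

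**Definition 1 (Hölder ball).** For $\beta\in(0,1]$ and $M>0$, the set $\mathcal H(\beta,\mathcal M,M)$ consists of the functions $f:\mathcal M\to\mathbb R$ with

$$|f(x)|\le M,\qquad |f(x)-f(y)|\le M\|x-y\|^\beta\qquad(x,y\in\mathcal M).$$

For $\beta=1$ this is the Lipschitz condition, which is the sense in which the class is used in [1, (48)–(49)].

**Definition 2 (Neural network).** A NN $\Phi$ with $\ell$ hidden layers is a list of affine maps $W_1,\dots,W_{\ell+1}$ of compatible dimensions. Its realization is

$$R(\Phi)=W_{\ell+1}\circ\varrho\circ W_\ell\circ\cdots\circ\varrho\circ W_1,$$

with $\varrho$ applied to each coordinate. We say that $\Phi$ has *width* $N_0$, *depth* $L_0$ and *scale* $B_0$ if each hidden layer has at most $N_0$ neurons, $\ell\le L_0$, and all weights and biases, including those of $W_1$ and $W_{\ell+1}$, have absolute value at most $B_0$.

## 3. Main Theorems

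Earlier proofs in this area follow two patterns.

The first localizes the function using charts or ambient cubes [2, 3, 4, 5]. The closest to our construction is that of Nakada and Imaizumi [5], who spend neurons only on cubes meeting the domain. They sort the cubes into separated families and take a maximum over the families, at a depth that depends on $D$. Nagler and Langer [10] allow variable width and depth. Through a memorization theorem they obtain the sharper rate $(NL)^{-2\beta/d}$, with a logarithmic overhead in depth and constants depending on $D$.

The second pattern applies a Johnson–Lindenstrauss map and then an approximation theorem on a cube [1, 11, 12, 13]. The cube estimate needed for (1) was proved using bit extraction by Shen, Yang and Zhang [7], and with bounded weights by Nagler [8]. A more direct argument is proposed in [1, Theorem 3]. As printed, however, the network in [1, (31)] adds $K+1$ local terms, whereas the error analysis in [1, (34)] uses all $(K+1)^d$ of them (in the notation of that proof). Our proof uses none of these results.

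The following is [1, Theorem 1], without the hypothesis $\mathcal M\subset[0,1]^D$.

**Theorem 1.** *Suppose that $0\in\mathcal M$ and $V/\tau^d\ge\big(21/(2\sqrt d)\big)^d$. Let $f_0\in\mathcal H(\beta,\mathcal M,M)$ and*

$$d_e=\Big\lceil828\Big(24d+2d\log\frac{9\sqrt d}{\tau}+\log(2V^2)\Big)\Big\rceil.\tag{2}$$

*For all $N,L\in\mathbb N$ there is a NN $\Phi$ with width, depth and scale*

$$\begin{aligned}
N_0&=2^{d_e/\beta+1}(6d_e+47)N,\\
L_0&=(28d_e^2-15)L,\\
B_0&=\tfrac1{4\Delta}\ \vee\ 3\big\lceil2^{d_e/\beta}(N^2\log_3(N+2))^{1/d_e}\big\rceil\big\lceil L^{2/d_e}\big\rceil\ \vee\ 64\Delta^{2\beta}d_e^\beta M^2,
\end{aligned}$$

*such that*

$$\max_{x\in\mathcal M}|R(\Phi)(x)-f_0(x)|\le\big(384\Delta^{2\beta}d_e^\beta M^2+6\big)\,d_e^{\beta/2}\big(N^2L^2\log_3(N+2)\big)^{-\beta/d_e}.\tag{3}$$

**Remark 1.** Dropping the cube matters, because a manifold without boundary inside $[0,1]^D$ cannot pass through the corner $0$. If a boundary is permitted, the hypotheses printed in [1] admit only arcs, and Appendix A covers these too. The condition $0\in\mathcal M$ can always be arranged by a translation, which changes only the biases of the first layer.

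We derive Theorem 1 from a statement with a free resolution parameter $K$. Set

$$q=\Big\lceil V\big(32\sqrt d/\tau\big)^d\Big\rceil.$$

**Theorem 2.** *Suppose that $0\in\mathcal M$ and $f_0\in\mathcal H(\beta,\mathcal M,M)$. For all $N,L\in\mathbb N$ and every real $K$ with $1\le K\le(NL)^{1/d}$, there is a NN $\Phi$ with width $8q^3N$, depth $4L+1$ and scale $\frac1{4\Delta}\vee2K\vee2\sqrt M$ such that*

$$\max_{x\in\mathcal M}|R(\Phi)(x)-f_0(x)|\le M(16\Delta/K)^\beta.$$

**Remark 2.** The choice $K=(NL)^{1/d}$ gives the rate $(NL)^{-\beta/d}$ with constants free of $D$. This is faster than (1), since $d_e\ge19872\,d$. Sec. 4.2 also shows that Theorem 1 remains true with $3$ in place of $828$ in (2). An improvement of this factor was anticipated in [1, Remark 6]. We do not revisit the application to regression in [1, Theorem 2].

## 4. Proofs of the theorems

### 4.1. Proof of Theorem 2

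Federer [9, Theorem 4.18] showed that a closed set has reach at least $\tau$ if and only if, for any two of its points $x,y$, the vector $y-x$ lies within $\|y-x\|^2/(2\tau)$ of the tangent cone at $x$. Thus

$$\operatorname{dist}(y-x,T_x)\le\frac{\|y-x\|^2}{2\tau}\qquad(x,y\in\mathcal M).\tag{4}$$

The acceleration of a unit speed geodesic $\gamma$ is normal to $\mathcal M$. Hence $\gamma(t+h)-\gamma(t)$ has distance $\frac12h^2\|\gamma''(t)\|+o(h^2)$ from $T_{\gamma(t)}$, and (4) gives $\|\gamma''\|\le1/\tau$. By Taylor's formula,

$$\|\exp_xv-x-v\|\le\frac{\|v\|^2}{2\tau}\qquad(v\in T_x).\tag{5}$$

Taking $\|v\|=\tau$ gives $\|\exp_xv-x\|\ge\tau/2$, so $\tau\le2\Delta$.

Our first lemma is a crude form of the packing bound of Niyogi, Smale and Weinberger [14], who also estimate volume by projecting to a tangent space.

**Lemma 1.** *For every $K\ge1$, $\mathcal M$ has a $\tau/(16K)$-net with at most $qK^d$ points.*

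*Proof.* Put $r=\tau/(32K)$. Fix $x\in\mathcal M$, and let $P$ be the orthogonal projection onto $T_x$. If $w\in T_x$ and $\|w\|\le r/2$, then by (5) the continuous map

$$v\mapsto w-P(\exp_xv-x-v)$$

sends the closed ball of radius $r$ in $T_x$ to itself. By Brouwer's theorem it has a fixed point $v$. This point satisfies $P(\exp_xv-x)=w$ and $\|\exp_xv-x\|\le r$.

The image of $\{y\in\mathcal M:\|y-x\|\le r\}$ under the 1-Lipschitz map $y\mapsto P(y-x)$ therefore contains a $d$-dimensional ball of radius $r/2$, and hence a cube of side $r/\sqrt d$. So this subset of $\mathcal M$ has volume at least $(r/\sqrt d)^d$.

It follows that a subset of $\mathcal M$ whose mutual distances exceed $2r$ has at most $V(\sqrt d/r)^d\le qK^d$ points. A maximal such subset is a $2r$-net. □

The next lemma replaces the Johnson–Lindenstrauss theorem. Treating long and short chords separately is a known device for covering the secant directions of a manifold [6, 15, 16, 17]. We need it at one scale only.

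**Lemma 2.** *There is a matrix $A\in\mathbb R^{k\times D}$, with $k\le q^2$ and rows of unit length, such that*

$$\tfrac12\|y-x\|\le\|Ay-Ax\|_\infty\le\|y-x\|\qquad(x,y\in\mathcal M).\tag{6}$$

*Proof.* By Lemma 1 there is a $\tau/16$-net $Z$ with at most $q$ points. The rows of $A$ are the vectors $(z'-z)/\|z'-z\|$ for distinct $z,z'\in Z$. The upper bound is the Cauchy–Schwarz inequality.

For the lower bound, let $x\ne y$, and let $w$ be the positive multiple of $y-x$ of length $t=\|y-x\|\vee\frac\tau2$. We claim that some $p\in\mathcal M$ satisfies

$$\|p-x-w\|\le t/2.$$

If $\|y-x\|\ge\tau/2$, take $p=y$. Otherwise $t=\tau/2$, and we take $p=\exp_xv$, where $v$ is the orthogonal projection of $w$ onto $T_x$. The claim then follows from (4) and (5), which give

$$\|w-v\|\le\frac{t\|y-x\|}{2\tau}\le\frac t4,\qquad\|p-x-v\|\le\frac{t^2}{2\tau}=\frac t4.$$

Choose $z,z'\in Z$ within $\tau/16\le t/8$ of $x$ and $p$, respectively, and put $u=z'-z$. Then $\|u-w\|\le3t/4$. Hence $u\ne0$, and

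$$2\langle u,w\rangle=\|u\|^2+t^2-\|u-w\|^2\ge\|u\|^2+\frac{t^2}4\ge t\|u\|.$$

As $u/\|u\|$ is a row of $A$, we obtain $\|Aw\|_\infty\ge\|w\|/2$. Rescaling $w$ to $y-x$ proves (6). □

The construction below uses three familiar ideas. The bumps are ReLU trapezoids like those of [2]. The partition of unity is an additive form of the classical telescoping construction [18, Theorem 2.13]. Reserving neurons to carry the input and a running sum is standard; see [19].

*Proof of Theorem 2.*

**Step 1: a partition of unity.** Let $\Psi(x)=Ax/(4\Delta)$, with coordinates $\Psi_1,\dots,\Psi_k$. Since $0\in\mathcal M$, we have $\|\Psi(x)\|_\infty\le1/4$ on $\mathcal M$.

Put $n=qN$ and $m=nL$, so that $m\ge qK^d$. By Lemma 1 we can list a $\tau/(16K)$-net as $x_1,\dots,x_m$, repeating points if necessary. For $1\le i\le m$ and $1\le j\le k$, define the following functions of $x$:

$$\begin{aligned}
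a_{ij}^\pm&=\varrho\big(\pm K(\Psi_j(x)-\Psi_j(x_i))-1\big),\\
b_i&=\varrho\Big(1-\sum_{j=1}^k(a_{ij}^++a_{ij}^-)\Big),\\
r_i&=\varrho(1-b_1-\cdots-b_i),\qquad r_0=1.
\end{aligned}$$

Fix $x\in\mathcal M$. By (6) and $\tau\le2\Delta$, some index $i$ satisfies

$$\|\Psi(x)-\Psi(x_i)\|_\infty\le\frac{\tau}{64\Delta K}\le\frac1K.$$

For this index all $a_{ij}^\pm$ vanish, so $b_i=1$. Consequently

$$1=r_0\ge r_1\ge\cdots\ge r_m=0,$$

and the numbers $r_{i-1}-r_i$ are nonnegative with sum $1$.

**Step 2: the error.** If $r_{i-1}-r_i>0$, then $b_i>0$, so $a_{ij}^\pm<1$ for all $j$ and both signs. This means that $\|\Psi(x)-\Psi(x_i)\|_\infty<2/K$, and (6) gives $\|x-x_i\|<16\Delta/K$. Therefore $F=\sum_{i=1}^mf_0(x_i)(r_{i-1}-r_i)$ satisfies

$$|F(x)-f_0(x)|\le\sum_{i=1}^m(r_{i-1}-r_i)\,|f_0(x_i)-f_0(x)|\le M(16\Delta/K)^\beta.$$

**Step 3: the network.** We compute $F$ exactly, handling $n$ indices at a time. For $0\le p\le m$, let

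$$s_p=M^{-1/2}\sum_{i=1}^pf_0(x_i)(r_{i-1}-r_i),$$

and call $(\Psi(x),r_p,s_p)\in\mathbb R^{k+2}$ the *state at $p$*. A hidden layer stores a real number $t$ as the pair $\varrho(t),\varrho(-t)$, and the next layer reads $t$ as their difference. A state thus occupies $2k+4$ neurons.

The first hidden layer stores the state at $0$, which is $(\Psi(x),1,0)$. Given a layer storing the state at $p$, we append four layers. For $p<i\le p+n$, they compute in turn:

1. the numbers $a_{ij}^\pm$, which take $2kn$ neurons;
2. the numbers $b_i$;
3. the numbers $r_i=\varrho(r_p-b_{p+1}-\cdots-b_i)$;
4. the state at $p+n$, which is a linear function of the state at $p$ and of $r_{p+1},\dots,r_{p+n}$.

The first three layers also copy the state at $p$. The formula in the third holds because $\varrho(\varrho(t)-c)=\varrho(t-c)$ for $c\ge0$. After $L$ rounds, the output layer returns $\sqrt M\,s_m=F$.

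This network has $4L+1$ hidden layers, each with at most $2kn+2k+4\le8q^3N$ neurons. Its parameters are bounded in absolute value as follows:

- the input weights by $1/(4\Delta)$;
- the weights and biases producing $a_{ij}^\pm$ by $K\vee(K/4+1)\le2K$;
- the coefficient of each $r_i$ in $s_{p+n}-s_p$, and the output weights, by $2\sqrt M$.

All other parameters are $0$ or $\pm1$. □

### 4.2. Proof of Theorem 1

Only a comparison of constants remains. Put $\Lambda=V(\sqrt d/\tau)^d$. The volume hypothesis gives $\Lambda\ge1$, so $q=\lceil32^d\Lambda\rceil\le64^d\Lambda$. By (2),

$$d_e\ge828\,(24d+2\log\Lambda)\ge18d+3\log_2\Lambda.$$

The last inequality also holds with $3$ in place of $828$. We conclude that $q^3\le2^{d_e}$ and $d_e\ge3d$, and we use nothing else about $d_e$. Let

$$K=\big(N^2L^2\log_3(N+2)\big)^{1/d_e},\qquad H=M\Delta^\beta.$$

Since $1\le\log_3(N+2)\le N$, we have $1\le K\le(NL)^{3/d_e}\le(NL)^{1/d}$. Let $\Phi$ be the NN that Theorem 2 provides for this $K$.

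*Width and depth.* We have $8q^3N\le2^{d_e+3}N\le N_0$ and $4L+1\le5L\le L_0$.

*Scale.* The three terms defining $B_0$ give, respectively,

$$B_0\ge\frac1{4\Delta},\qquad B_0\ge6K\ge6,\qquad B_0\ge64H^2.$$

Hence $\Delta^{-\beta}\le(4B_0)^\beta\le4B_0$ and $H\le\sqrt{B_0}/8$, so that

$$4M=4H\Delta^{-\beta}\le2B_0^{3/2}\le B_0^2.$$

Thus $\frac1{4\Delta}\vee2K\vee2\sqrt M\le B_0$.

*Error.* The error of $\Phi$ is at most

$$16HK^{-\beta}\le(64H^2+1)K^{-\beta},$$

which does not exceed the right-hand side of (3). □

## Appendix A. The case of an arc

Suppose that $0\in\mathcal M\subset[0,1]^D$, as in [1], and allow $\mathcal M$ to have a smooth boundary. Every coordinate attains its minimum at $0$, so every smooth curve $\gamma:(-1,1)\to\mathcal M$ with $\gamma(0)=0$ has $\gamma'(0)=0$. This is impossible if $0$ is an interior point, or if it lies on a boundary of positive dimension. Hence $d=1$ and $\mathcal M$ is an arc.

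The proof of Theorem 1 carries over to this case with the following changes.

- The volume hypothesis reads $\Delta=V\ge21\tau/2$, so $\tau\le2\Delta$.
- Inequality (4) holds because the tangent cone lies in the tangent line. Then (5) holds wherever $\exp_xv$ is defined.
- For Lemma 1, cut the arc into $\lceil16KV/\tau\rceil\le qK$ pieces of equal length and take one point from each.
- In Lemma 2, $\|v\|\le\tau/2\le V/2$, so at least one of $\exp_x(\pm v)$ is defined. Replace $(v,w)$ by $(-v,-w)$ if necessary, which does not change $\|Aw\|_\infty$.

The rest of Sec. 4 is unchanged.
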